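# What Does It Cost to Protect a Bandit Algorithm Against Adaptive Adversaries?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-both-worlds bandit algorithms combine logarithmic stochastic regret with small adversarial *pseudo-regret*. If the realized regret must be controlled instead, in expectation against adaptive adversaries or with high probability, the stochastic regret is known to rise to order $\log^2T$. We determine the optimal leading constant on every instance with a unique optimal action. For $K$-armed bandits, the smallest stochastic regret of an anytime algorithm with $O(\sqrt{KT\log K})$ expected regret against adaptive adversaries is
$$\Big(\frac14\sum_{b\ne a_*}\frac{\Delta_b}{I(\nu_b,\mu_*)}+o(1)\Big)\log^2T,$$
and knowing the horizon halves it. Here $I$ is the area under a curve whose largest inscribed rectangle is the Lai–Robbins divergence. We prove matching upper and lower bounds of this kind for every adversarial rate $T^\alpha$ with $1/2\le\alpha<1$ and every polynomial confidence level. They hold in every game with finitely many actions and estimable loss differences, whenever the adversarial guarantee is attainable at all.

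## 1 Introduction

A bandit learner is usually judged in one of two ways. With i.i.d. losses, the benchmark is an instance-dependent multiple of $\log T$. Its exact constant was found by Lai and Robbins (1985), Burnetas and Katehakis (1996) and, for structured problems, Graves and Lai (1997). With adversarial losses, the benchmark is worst-case regret of order $\sqrt T$ (Auer et al., 2002). Bubeck and Slivkins (2012) asked how well a single algorithm can do by both measures.

The answer depends on the notion of adversarial regret. For pseudo-regret, where the comparator is fixed before the expectation is taken, Tsallis-INF attains both optimal orders (Zimmert and Seldin, 2021). The *realized* regret $R_T$ compares the learner with the best action in hindsight, and it is the quantity that Bubeck and Slivkins controlled. Here the two goals conflict. Auer and Chiang (2016) proved that stochastic regret $O(\log^\beta T)$ with $\beta<2$ forces $\mathbb E R_T$ to be nearly linear against some adaptive adversary. The order $\log^2T$ is attainable (Bubeck and Slivkins, 2012; Lee et al., 2021). This leaves open the question that Lai and Robbins answered in the purely stochastic case: what is the optimal constant?

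The difficulty is that a suboptimal action must be monitored forever, at a rate of order $(\log t)/t$. An observation made at time $s$ helps to exclude a change of the environment at every later time scale, and its usefulness differs between scales. A sharp lower bound therefore needs environments that drift gradually. A sharp upper bound must reuse each observation at all scales. It must also treat the large jumps of importance-weighted estimates exactly, since a variance bound loses the constant.

### 1.1 Contributions

We introduce a constant $\Gamma(\nu)$, obtained from the dual form of the Graves–Lai program by replacing a supremum with an integral. We prove that the optimal stochastic regret is $(\kappa\Gamma(\nu)+o(1))\log^2T$. The explicit factor $\kappa$ depends only on the adversarial guarantee and on whether the horizon is known. One algorithm attains the bound on all instances with a unique optimal action, while the lower bound applies even to algorithms designed for a single instance. To our knowledge, the constant was unknown even for two Bernoulli arms.

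The upper bound is a reduction that can be applied to any adversarial algorithm. For bandits it gives expected regret $O(\sqrt{KT\log K})$ against adaptive adversaries. This also removes the factors of $\log T$ from the adversarial bounds of Bubeck and Slivkins (2012) and Lee et al. (2021).

### 1.2 Related Works

The closest works are Bubeck and Slivkins (2012), Auer and Chiang (2016) and Lee et al. (2021). The last of these gives instance-dependent upper and lower bounds of order $\log^2T$ for linear bandits, with constants that do not match. From these papers we take the scheme of sampling discarded actions at a rate proportional to $1/t$ and switching to an adversarial algorithm when a test fails. The adversary that gives up once the learner explores too much is due to Auer and Chiang.

For pseudo-regret, Zimmert and Seldin (2021) and Ito et al. (2022) come within a factor of about two of gap- and variance-dependent stochastic lower bounds. Zhang (2026) obtains first-order bounds and leaves high-probability guarantees for future work.

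On the stochastic side, Komiyama et al. (2015) find the exact constant for partial monitoring. Dual forms of the lower bound are used algorithmically by Honda and Takemura (2010) and by Van Parys and Golrezaei (2024). For bandits, our test statistic is a shifted version of logarithmic smoothing (Sakhi et al., 2024), which is related to implicit exploration (Neu, 2015).

**Organization.** Section 2 defines the setting and the constant, and Section 3 states the results. Section 4 constructs the test. Sections 5 and 6 outline the two bounds, and Section 7 concludes. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Problem Setting and Notation

A *game* has actions $1,\dots,K$ with $K\ge2$, a compact metric outcome space $\mathcal Z$, and a compact metric signal space $\mathcal S$. Action $a$ has a continuous loss $\ell_a:\mathcal Z\to[0,1]$ and a signal kernel $P_a(\cdot\mid z)$. We assume that $P_af(z):=\int f(\sigma)P_a(d\sigma\mid z)$ is continuous for every $f\in C(\mathcal S)$.

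In round $t$ the environment chooses $z_t$ and the learner simultaneously chooses $A_t$. The learner then observes $\sigma_t\sim P_{A_t}(\cdot\mid z_t)$. Throughout, loss differences are *estimable*: there are $e_{b,a}\in C(\mathcal S)$ with
$$\ell_b-\ell_1=\sum_aP_ae_{b,a}\qquad\text{for every }b.\tag{1}$$

The $K$-armed bandit is the case $\mathcal Z=[0,1]^K$, in which the loss and the signal of $a$ both equal $z_a$. The setting also covers semi-bandits, observable feedback graphs and finite partial monitoring games satisfying (1). It covers finite-armed linear bandits with bounded noise by letting $z$ specify the parameter and the noise laws.

The realized regret is
$$R_T=\max_bR_{T,b},\qquad R_{T,b}=\sum_{t\le T}\big(\ell_{A_t}(z_t)-\ell_b(z_t)\big).$$
An *adaptive adversary* chooses $z_t$ using past outcomes, actions and signals, together with its own randomness.

In a *stochastic instance* the $z_t$ are i.i.d. with law $\nu$. For any law $\omega$ on $\mathcal Z$, let $\ell_a(\omega)$ be the mean loss of $a$ and let $\omega_a$ be the law of its signal. We assume that $\nu$ has a unique optimal action $a_*$, and write
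$$D_b=\ell_b-\ell_{a_*},\qquad\Delta_b=D_b(\nu),\qquad\operatorname{Reg}_T(\nu)=\sum_a\Delta_a\,\mathbb E_\nu N_a(T),$$
where $N_a(T)$ counts the plays of $a$.

Fix $\alpha\in[1/2,1)$ and $\rho>0$. We consider two guarantees, with suprema taken over adaptive adversaries:

- **(E)** $\sup\mathbb E R_T^+\le T^{\alpha+o(1)}$.
- **(P)** $\sup\mathbb P(R_T>T^{\alpha+\varepsilon})\le T^{-\rho+o(1)}$ for every $\varepsilon>0$.

An *anytime* learner is a single algorithm. A *known-horizon* learner is a sequence of algorithms, one for each $T$. This gives four classes of learners.

| Guarantee | Horizon | $\psi(x)$ | $\kappa=\int_0^1\psi$ |
|---|---|---|---|
| (E) | anytime | $(1-\alpha)x$ | $(1-\alpha)/2$ |
| (E) | known | $(x-\alpha)^+$ | $(1-\alpha)^2/2$ |
| (P) | anytime | $\rho x/\alpha$ | $\rho/(2\alpha)$ |
| (P) | known | $\rho\,\mathbf 1\{x\ge\alpha\}$ | $\rho(1-\alpha)$ |

Informally, a learner in the class can afford linear regret at time $T^x$ with probability $T^{-\psi(x)}$.

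**Notation.** We write $x^+=\max(x,0)$ and $Q(f)=\int f\,dQ$. The positive constants $C$ and $c$ may change between lines.

### 2.2 The Instance Constant

Let $\mathcal M(\nu)=\{\omega:\omega_{a_*}=\nu_{a_*}\}$. These are the laws that cannot be distinguished from $\nu$ by playing $a_*$. For $b\ne a_*$ and a vector $\eta=(\eta_a)_{a\ne a_*}$ of strictly positive rates, define
$$\mathrm{KL}_\eta(\omega)=\sum_{a\ne a_*}\eta_a\mathrm{KL}(\nu_a,\omega_a),\qquad\varphi_{b,\eta}(v)=\min_{\omega\in\mathcal M(\nu)}\big\{vD_b(\omega)+\mathrm{KL}_\eta(\omega)\big\}.$$
The minimum exists by weak compactness and lower semicontinuity. Set
$$\mathcal I_b(\eta)=\int_0^\infty\varphi_{b,\eta}(v)^+\,\frac{dv}v,\qquad\Gamma(\nu)=\inf\Big\{\sum_{a\ne a_*}\eta_a\Delta_a:\ \mathcal I_b(\eta)\ge1\text{ for all }b\ne a_*\Big\}.\tag{2}$$
For comparison, the dual form of the Graves–Lai constraint is $\sup_v\varphi_{b,\eta}(v)\ge1$.

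By Lemma D.2, $\Gamma(\nu)$ is finite. It is positive exactly when $a_*$ is suboptimal for some law in $\mathcal M(\nu)$.

For bandits, only the marginal of arm $b$ needs to change in the definition of $\varphi_{b,\eta}$. With $\mu_*=\ell_{a_*}(\nu)$ and $1/\infty=0$, this gives
$$\Gamma(\nu)=\sum_{b\ne a_*}\frac{\Delta_b}{I(\nu_b,\mu_*)},\qquad I(P,\mu)=\int_0^\infty\Big(\min_Q\Big\{\operatorname{mean}(Q)+\frac{\mathrm{KL}(P,Q)}v\Big\}-\mu\Big)^+dv,\tag{3}$$
where $Q$ ranges over laws on $[0,1]$.

## 3 Main Results

### 3.1 Upper Bound

**Theorem 3.1.** *Fix a game and one of the four classes. If the class is nonempty, it contains a learner such that, for every $\nu$ with a unique optimal action,*
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}_T(\nu)}{\log^2T}\le\kappa\,\Gamma(\nu).$$

The theorem follows from a reduction with a general confidence profile.

**Theorem 3.2.** *Fix $\beta>0$, a nondecreasing function $L:[1,\infty)\to[0,\infty)$ with $L(t)\le\beta\log t$, and an algorithm $\mathcal B$. The algorithm of Section 5 has the following properties.*

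1. *Against every adaptive adversary and for every $T$,*
$$R_T^+\le1+\sum_{k\ge0:\,2^k<T}\Big(B_k^++4\cdot2^{k/2}+2^{k+1}\mathbf 1_{F_k}\Big),\qquad\mathbb P(F_k)\le\frac{e^{-L(2^k)}}{(k+1)^2}.$$
*Here the $F_k$ are events, and $B_k$ is the regret of a fresh copy of $\mathcal B$ against some adaptive adversary, at a stopping time bounded by $2^k$.*

2. *For every $\nu$ with a unique optimal action,*
$$\operatorname{Reg}_T(\nu)\le\Gamma(\nu)\int_1^TL(t)\frac{dt}t+o(\log^2T).$$
*For fixed $\beta$, the remainder is uniform in $L$ and $\mathcal B$.*

The proof is outlined in Section 5 and given in Appendix A.

To deduce Theorem 3.1, take $\mathcal B$ from the class and let $L(t)=\psi(\log t/\log T)\log T$, with $\beta=\max(1,\rho/\alpha)$. In the anytime cases $\psi$ is linear, so $L$ does not depend on $T$. The integral in part 2 equals $\kappa\log^2T$. It remains to check that the new learner belongs to the class.

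Under (E), we have $2^ke^{-L(2^k)}\le T^\alpha$ whenever $2^k<T$. Part 1 then gives, with a universal constant $C$,
$$\mathbb E R_T^+\le\sum_{2^k<T}\mathbb E B_k^++CT^\alpha.\tag{4}$$
Lemma D.1 with $n=T$ bounds each of the $O(\log T)$ summands by $T^{\alpha+o(1)}$.

Under (P), the events $F_k$ with $2^k\ge T^\alpha$ have total probability at most $2T^{-\rho}$. The remaining indicator terms sum to at most $4T^\alpha$. By Lemma D.1, each $B_k$ is at most $T^{\alpha+\varepsilon/2}+2\sqrt T$, except with probability $T^{-\rho+o(1)}$. A union bound gives (P), and Theorem 3.1 follows.

For bandits, let $\mathcal B$ be anytime Exp3-IX. By Theorem 1 of Neu (2015), for every $n$, every $\delta\in(0,1)$ and every adaptive adversary, it satisfies $R_n\le C\sqrt{Kn\log K}\,(1+\log(1/\delta))$ with probability at least $1-\delta$, where $C$ is universal. Integrating this tail and applying Lemma D.1 with $n=2^k$ gives $\mathbb E B_k^+\le C\sqrt{K2^k\log K}$. Inequality (4) with $\alpha=1/2$ now yields the following.

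**Corollary 3.3.** *There is an anytime $K$-armed bandit algorithm with $\mathbb E R_T^+\le C\sqrt{KT\log K}$ for all $T$ and all adaptive adversaries, where $C$ is universal, and with*
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}_T(\nu)}{\log^2T}\le\frac14\sum_{b\ne a_*}\frac{\Delta_b}{I(\nu_b,\mu_*)}$$
*on every instance with a unique optimal arm. If the horizon is known, $1/4$ can be replaced by $1/8$.*

### 3.2 Lower Bound

**Theorem 3.4.** *Every learner in one of the four classes satisfies, for every $\nu$ with a unique optimal action,*
$$\liminf_{T\to\infty}\frac{\operatorname{Reg}_T(\nu)}{\log^2T}\ge\kappa\,\Gamma(\nu).$$
*This remains true if (E) is required only for $\mathbb E R_T$, or if (P) is required only against oblivious adversaries.*

The proof is in Appendix B. In particular, both constants in Corollary 3.3 are optimal.

**Remark 3.5.** The Lai–Robbins divergence $\min\{\mathrm{KL}(P,Q):\operatorname{mean}(Q)\le\mu\}$ is the area of the largest rectangle under the curve integrated in (3). The two quantities are not proportional.

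- Let $P$ be a fixed Bernoulli law with variance $s^2>0$, and let the gap $\Delta$ tend to zero. The curve is $\Delta-s^2v/2+o(v)$. Hence $I\sim\Delta^2/s^2$, which is twice the Lai–Robbins divergence.
- Let $P$ be the point mass at $1$. For $v\ge1$ the curve is $(1+\log v)/v-\mu$. As $\mu\to0$ we get $I\sim\frac12\log^2(1/\mu)$, while the Lai–Robbins divergence is $\log(1/\mu)$.

## 4 Construction of the Test

The learner has to certify, with error probability $e^{-\Lambda}$, that its regret at time $t$ against a rarely played action is negative. We first motivate the form of the certificate and then define it.

### 4.1 Toy Models

This subsection is heuristic and is not used in the proofs. Consider two arms. The first has a known loss. The second has gap $\Delta$ and is sampled in round $s$ with probability $p_s=\eta\Lambda/s$.

**Toy model 1.** Let the second arm have variance $V$. Its centered importance-weighted estimate has variance about $Vt^2/(2\eta\Lambda)$ at time $t$. If it were Gaussian, an error of $\Delta t$ would have probability about $\exp(-\eta\Lambda\Delta^2/V)$. This suggests $\eta=V/\Delta^2$, in agreement with the first case of Remark 3.5.

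**Toy model 2.** At such sampling rates the estimate moves by rare, large jumps, which a Gaussian model misses. Zhan et al. (2026) point this out for Tsallis-INF. The jumps can be handled exactly. If $\xi$ is the sampling indicator, $z$ is the loss and $w>0$, then
$$\mathbb E\,(w+\lambda z/p_s)^{\xi}=1+\lambda z-p_s(1-w)\le e^{\lambda z-p_s(1-w)}.$$
This yields a supermartingale for every loss sequence. The parameter $\lambda$ must be the same in all rounds, because regret weighs all rounds equally. The effective parameter $\lambda/p_s$ therefore grows linearly in $s$. Summing over rounds sweeps it across an interval, which explains the integral in (2).

### 4.2 Explicit Form of the Test

A *plan* consists of a leader $a_\circ$, rates $\eta_a>0$ for $a\ne a_\circ$, and an integer $m\ge2$. For every $b\ne a_\circ$ it also contains a number $\theta_b>0$ and functions $f_{b,j,a},g_{b,j}\in C(\mathcal S)$, indexed by $2\le j\le m$ and $a\ne a_\circ$. With $v_{b,j}=\theta_bj/m$, we require
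$$\sum_{a\ne a_\circ}\eta_a\big(P_ae^{f_{b,j,a}}-1\big)+v_{b,j}P_{a_\circ}g_{b,j}\le v_{b,j}(\ell_b-\ell_{a_\circ})\qquad\text{on }\mathcal Z.\tag{5}$$
For bandits, (5) holds with equality if $f_{b,j,b}(\sigma)=\log(w+v_{b,j}\sigma/\eta_b)$, $g_{b,j}(\sigma)=\eta_b(1-w)/v_{b,j}-\sigma$, and the other functions vanish. This recovers Toy model 2.

The *size* of a plan is the maximum of $m$, the $\eta_a$, the $\theta_b$ and the sup norms of its functions. Under $\nu$, its *cost* is $\sum_a\eta_a(\ell_a(\nu)-\ell_{a_\circ}(\nu))$, and its *power* against $b$ is
$$W_b=\sum_{j=2}^m\frac1j\Big[\sum_{a\ne a_\circ}\eta_a\nu_a(f_{b,j,a})+v_{b,j}\nu_{a_\circ}(g_{b,j})\Big]-\frac{\theta_b}m.\tag{6}$$

All exploration uses shared randomness. In each round $s$, the learner draws a uniform action $X_s$ and an independent uniform $U_s\in[0,1]$. A *request* for action $a$ with probability $p\le1/K$ is fixed before the round. It *fires* if $X_s=a$ and $U_s\le Kp$. If any request fires, the learner plays $X_s$, and we call the round a *probe*. Each action is thus probed with probability equal to its largest request.

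Fix a plan of size at most $r$, a time $t$, a level $\Lambda>0$ and a competitor $b\ne a_\circ$. Put $\lambda=\Lambda\theta_b/t$. In each round $s$ of the *window* $(t/m,t]$, let $j=j(s)=\lceil ms/t\rceil$. The test requests every $a\ne a_\circ$ with probability
$$p_{s,a}=\frac{\Lambda\eta_am}{jt}\le\frac{\Lambda\eta_a}s.\tag{7}$$
Let $\xi_{s,a}$ indicate that this request fires. Set $G_s=g_{b,j}(\sigma_s)$ if $A_s=a_\circ$, and $G_s=-r$ otherwise. Let $N_t^\circ$ count the rounds $s\le t$ with $A_s\ne a_\circ$. The test computes
$$S_{t,b}=\sum_{t/m<s\le t}\Big[\sum_{a\ne a_\circ}\xi_{s,a}f_{b,j,a}(\sigma_s)+\log(1+\lambda G_s)\Big],\qquad\overline R_{t,b}=\frac tm+N_t^\circ+\frac{\Lambda-S_{t,b}}\lambda.\tag{8}$$

**Lemma 4.1.** *Suppose that the plan is chosen before the window starts, that $p_{s,a}\le1/K$, and that $\lambda r\le1/2$. Then $\mathbb P(R_{t,b}>\overline R_{t,b})\le e^{-\Lambda}$ against every adaptive adversary.*

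### 4.3 Choice of the Plan

On a stochastic instance, $\overline R_{t,b}$ is typically negative when $W_b>1$. The next lemma shows that such plans exist at cost arbitrarily close to $\Gamma(\nu)$.

**Lemma 4.2.** *There is a sequence of plans $\pi_1,\pi_2,\dots$, depending only on the game, with the following property. For every $\nu$ with a unique optimal action and every $\varepsilon>0$, some $\pi_i$ has leader $a_*$, cost at most $\Gamma(\nu)+\varepsilon$, and $W_b>1$ for all $b\ne a_*$.*

Both lemmas are proved in Appendix C.

## 5 Proof Sketch of the Upper Bound

We first define the algorithm. Round 1 is arbitrary. *Epoch* $k\ge0$ consists of the rounds in $(2^k,2^{k+1}]$, and *stage* $r$ consists of the epochs $2^r\le k<2^{r+1}$. Put $\Lambda_k=L(2^k)+\sqrt k$. Let $r_0$ be the constant of Appendix E, which depends only on the game and $\beta$. Epochs before stage $r_0$ are spent entirely in Phase III below. Each stage $r\ge r_0$ proceeds as follows.

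**Survey.** In the $3^r$ rounds ending at round $2^{2^r-r}$, shortly before the stage begins, request every action with probability $1/K$. Summing over these rounds, define
$$\hat\nu_a(f)=K3^{-r}\sum_s\mathbf 1\{X_s=a\}f(\sigma_s).$$
Through (1) and (6), this gives unbiased estimates of all loss differences, costs and powers. Let $a_\circ$ be an action with the least estimated loss.

The *candidates* are the plans among $\pi_1,\dots,\pi_r$ of size at most $r$. Keep those with leader $a_\circ$ whose estimated powers are all at least $1+4/r$. Select one of least estimated cost, if any remain.

**Tests.** Epoch $k$ of the stage has *checkpoints* $t=2^k+i2^{k-r}$ for $0\le i<2^r$. For every checkpoint and every $b\ne a_\circ$, run the test (8) with the selected plan at level $\Lambda_k$. Each test places its requests throughout its window, regardless of the current phase.

**Play.** Each epoch starts in Phase I. Write $n=2^k$.

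- *Phase I.* Play $a_\circ$ in all rounds that are not probes. At a checkpoint $t$, if there is no plan or if $\overline R_{t,b}>-2^{k-r}$ for some $b$, set $\tau=t$ and enter Phase II.
- *Phase II.* Keep playing $a_\circ$, and also request every action with probability $y_s=k^2/d_s$, where $d_s=s-\tau+\sqrt n$. Define
$$\hat D_{s,b}=\frac{\mathbf 1\{U_s\le Ky_s\}}{y_s}\,(e_{b,X_s}-e_{a_\circ,X_s})(\sigma_s).$$
Enter Phase III after round $t$ if $\sum_{\tau<s\le t}\hat D_{s,b}<d_t/r-2\sqrt n$ for some $b\ne a_\circ$.
- *Phase III.* Until the epoch ends, run a fresh copy of $\mathcal B$ on the rounds that are not probes.

Against an adversary, passing a checkpoint certifies nonpositive regret against every $b\ne a_\circ$ until the next checkpoint. Phase II adds $O(\sqrt n)$ regret, and Phase III adds the regret of $\mathcal B$.

On a stochastic instance, the tests share their probes. By (7), together they cost about $\Gamma(\nu)L(s)/s$ in round $s$, which sums to the main term. Since the tests have almost no slack, they fail too often to justify an immediate switch to $\mathcal B$. Phase II absorbs these false alarms. It costs only $O(k^3)$, and the probability of entering it decays faster than any power of $k$.

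## 6 Proof Sketch of the Lower Bound

The argument rests on the following lemma, proved in Appendix C.

**Lemma 6.1.** *If $\mathcal I_b(\eta)<1$, there is a step function $u\mapsto\omega^u$ from $(0,1]$ to $\mathcal M(\nu)$ such that*
$$\int_0^1D_b(\omega^u)\,du<0\qquad\text{and}\qquad\int_0^1\mathrm{KL}_\eta(\omega^u)\frac{du}u<1.$$

For each $t$, consider the environment that draws $z_s$ from $\omega^{s/t}$. By time $t$, action $b$ beats $a_*$ by a linear margin, yet the signal of $a_*$ never changes its law. When $t=T^x$, the adversarial guarantee forces the learner to gather information about $\psi(x)\log T$ against this environment.

We integrate this requirement against $dt/t$. The total demand is $\kappa\log^2T$. One play of action $a$ supplies at most $\int_0^1\mathrm{KL}(\nu_a,\omega^u_a)\,du/u$, whenever it occurs. By Lemma 6.1, a learner whose normalized counts violate (2) cannot meet the demand.

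## 7 Concluding Remarks

Protecting the realized regret costs $(\kappa\Gamma(\nu)+o(1))\log^2T$ on a stochastic instance $\nu$. The instance enters only through $\Gamma(\nu)$, and the guarantee only through $\kappa$.

The stochastic bounds are asymptotic, and the search over plans is not designed to be efficient. On instances with several optimal actions, we prove only the adversarial guarantee. Sharp results for such instances, and a practical algorithm with the same constant, remain open.

# Appendix

## A Proof of Theorem 3.2

Constants in this appendix depend on the game and $\beta$, and in A.3 also on $\nu$ and $\varepsilon$. They never depend on $L$ or $\mathcal B$. For epoch $k$ of stage $r$, we have $r\le\log_2k$ and $\sqrt k\le\Lambda_k\le Ck$.

### A.1 Two preliminary estimates

**The number of probes.** Suppose that a test of stage $r'$ has a window that meets epoch $k$. Its checkpoint satisfies $t<r'2^{k+1}\le2^{k+r'}$, so its level is at most $\Lambda_{k+r'}$. By (7), in round $s$ of epoch $k$ the tests of stage $r'$ together probe action $a$ with probability at most
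$$\Lambda_{k+r'}\,\eta_a/s.\tag{9}$$

An epoch $k$ of stage $r$ meets only tests of stages $r$ and $r+1$. It contains at most $3^{r+1}\le3k^2$ survey rounds. Its Phase II requests sum to at most $Kk^2\sum_s1/d_s\le Ck^3$. Hence the conditional probabilities of a probe sum to at most $Ck^3$ over the epoch.

Let $M_k$ be the number of probes in epoch $k$. An indicator with conditional mean $p$ has conditional exponential moment at most $e^{2p}$. Therefore
$$\mathbb E M_k\le Ck^3,\qquad\mathbb P(M_k>2^{k/2})\le\exp(Ck^3-2^{k/2}).\tag{10}$$

**The Phase II estimates.** By (1), the mean of $\hat D_{s,b}$ given the past and $z_s$ is $(\ell_b-\ell_{a_\circ})(z_s)$. Condition on the history at time $\tau$, fix $t>\tau$, and stop the sums when Phase II ends. The centered terms with $s\le t$ are bounded by $Cd_t/k^2$. Their conditional variances sum to at most $Cd_t^2/k^2$.

Apply Lemma D.3 and take a union bound over $t$ and $b$. Except with probability $2K2^ke^{-ck^2/r^2}$, every round $t$ of Phase II and every $b$ satisfy
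$$\Big|\sum_{\tau<s\le t}\big(\hat D_{s,b}-(\ell_b-\ell_{a_\circ})(z_s)\big)\Big|\le\frac{d_t}r.\tag{11}$$
On a stochastic instance, the same argument gives (11) with $(\ell_b-\ell_{a_\circ})(z_s)$ replaced by its mean.

### A.2 The adversarial bound

Let $F_k$ be the event that at least one of the following happens:

- a test at a checkpoint of epoch $k$ has $R_{t,b}>\overline R_{t,b}$;
- inequality (11) fails in epoch $k$;
- $M_k>2^{k/2}$.

For epochs before the first survey, $F_k$ is empty. For the others, Lemma 4.1 and A.1 give
$$\mathbb P(F_k)\le Kk\,e^{-L(2^k)-\sqrt k}+2K2^ke^{-ck^2/r^2}+e^{Ck^3-2^{k/2}}\le\frac{e^{-L(2^k)}}{(k+1)^2},\tag{12}$$
where the last step holds by the choice of $r_0$.

Consider epoch $k$, truncated at $T$, and put $n=2^k$. Suppose that $F_k$ does not occur.

If Phase I contains a round, it ends at most $2^{k-r}$ rounds after a passed checkpoint. At its end, the regret against every $b\ne a_\circ$ is therefore nonpositive. If it contains no round, that regret is at most $R_n^+$.

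For every round $t$ of Phase II except possibly the last, (11) and the switching rule give
$$\sum_{\tau<s\le t}(\ell_b-\ell_{a_\circ})(z_s)\ge-2\sqrt n.$$
So Phase II increases the regret against $b\ne a_\circ$ by at most $2\sqrt n+1$ plus its number of probes. The regret against $a_\circ$ changes during Phases I and II only at probes.

Phase III increases the regret against any action by at most $B_k$ plus its number of probes. Here $B_k$ is the regret of $\mathcal B$ on the rounds that it plays. The true adversary and the rest of the learner together form an adaptive adversary for $\mathcal B$. That adversary also determines when the run stops.

Since $M_k\le\sqrt n$, we obtain
$$R^+_{\min(2n,T)}\le R_n^++B_k^++4\sqrt n.$$
On $F_k$, the left side is trivially at most $2^{k+1}$. Summing over epochs and using $R_1^+\le1$ proves part 1.

### A.3 The stochastic bound

Fix $\varepsilon>0$ and a corresponding plan from Lemma 4.2.

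**Step 1: the survey.** Let $\mathcal G_r$ be the event that, in the survey of stage $r$, all estimated loss differences and all estimated costs and powers of candidates are within $1/r$ of their true values. There are at most $Cr$ such estimates. Each is an average of $3^r$ i.i.d. variables bounded by $Cr^3$. Hoeffding's inequality gives
$$\mathbb P(\mathcal G_r^c)\le Cr\exp(-c3^r/r^8).$$
Stage $r$ ends at round $2^{2^{r+1}}$, and $\sum_r2^{2^{r+1}}\mathbb P(\mathcal G_r^c)<\infty$. Failed surveys therefore account for $O(1)$ rounds in expectation.

There is $r_1\ge r_0$ such that the following holds on $\mathcal G_r$ for every $r\ge r_1$. The leader is $a_*$, and $\Delta_b\ge2/r$ for all $b\ne a_*$. The fixed plan is a candidate, and its estimated powers are at least $1+4/r$. Hence a plan is selected, and it satisfies
$$W_b\ge1+3/r\quad\text{for all }b\ne a_*,\qquad\sum_a\eta_a\Delta_a\le\Gamma(\nu)+2\varepsilon.\tag{13}$$
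The stages before $r_1$ contain $O(1)$ rounds.

**Step 2: Phase III is negligible.** On $\mathcal G_r$, the stochastic version of (11) implies
$$\sum_{\tau<s\le t}\hat D_{s,b}\ge\frac{2(t-\tau)}r-\frac{d_t}r=\frac{d_t}r-\frac{2\sqrt n}r\ge\frac{d_t}r-2\sqrt n.$$
So the probability that $\mathcal G_r$ holds and epoch $k$ reaches Phase III is at most $2K2^ke^{-ck^2/r^2}$. This remains summable after multiplication by $2^k$.

Thus the expected number of suboptimal plays outside probes is $O(1)$. By (10), the expected number of all suboptimal plays up to the end of epoch $k$ is at most $Ck^4$.

**Step 3: Phase II is negligible.** Fix a test $(t,b)$ of epoch $k$, write $\Lambda=\Lambda_k$, and work on $\mathcal G_r$. We bound the two sums in $S_{t,b}$ separately.

Given the survey, the terms $\sum_a\xi_{s,a}f_{b,j,a}(\sigma_s)$ are bounded by $r$. Their conditional means are $\sum_ap_{s,a}\nu_a(f_{b,j,a})$. Their conditional variances sum to at most $r^2\sum_{s,a}p_{s,a}\le C\Lambda r^4$. By Lemma D.3, their sum falls more than $\Lambda/r$ below the sum of their means with probability at most $e^{-c\Lambda/r^6}$.

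Given the past and $A_s$, the mean of $G_s$ is at least $\nu_{a_*}(g_{b,j})-2r\mathbf 1\{A_s\ne a_*\}$. By Lemma D.3,
$$\sum_sG_s\ge\sum_s\nu_{a_*}(g_{b,j(s)})-2rN_t^\circ-t^{2/3},$$
except with probability $e^{-ct^{1/3}/r^2}$. By Step 2 and Markov's inequality, $\mathbb P(\mathcal G_r,\ N_t^\circ>\sqrt t)\le Ck^42^{-k/2}$.

Suppose that none of these three exceptional events occurs. Each value of $j$ is taken in $t/m+O(1)$ rounds, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Using (6), (7) and $\lambda=\Lambda\theta_b/t$, we get
$$\frac{S_{t,b}}\Lambda\ge W_b+\frac{\theta_b}m-\frac1r-\frac{Cr^4\Lambda}t-\frac{Cr^2}{t^{1/3}}\ge1+\frac{\theta_b}m+\frac1r.$$
The last step holds for large $r$ by (13), because $t\ge2^k$.

By (8), the condition $\overline R_{t,b}\le-2^{k-r}$ is equivalent to
$$\frac{S_{t,b}}\Lambda\ge1+\frac{\theta_b}m+\frac{\theta_b(N_t^\circ+2^{k-r})}t.$$
The last term is at most $r(t^{-1/2}+2^{-r})$, which is below $1/r$ for large $r$. So the test is passed.

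Epoch $k$ has at most $Kk$ tests, and $\Lambda\ge\sqrt k$. Hence the probability that $\mathcal G_r$ holds and epoch $k$ enters Phase II is $O(k^{-5})$. Once entered, that phase requests at most $Ck^3$ probes in expectation. Their total contribution over all epochs is $O(1)$.

**Step 4: the remaining probes.** Let $T$ lie in epoch $k_T$ of stage $r_T$. Surveys up to time $T$ take $O(3^{r_T})=o(k_T^2)$ rounds.

Before stage $r$ begins, its tests place requests in at most $r$ epochs. By (9), these requests produce $O(r^22^r)$ probes in expectation. Their sum over $r\le r_T+1$ is $o(k_T^2)$.

Finally, consider the requests that the tests of stage $r$ place in an epoch $k$ of that stage. Note that $\sum_{2^k<s\le2^{k+1}}1/s\le\log2$. On $\mathcal G_r$, (9) and (13) bound their expected regret by $(\Gamma(\nu)+2\varepsilon)\Lambda_{k+r}\log2$. Since $L$ is nondecreasing and $L(2^k)\le Ck$,
$$\log2\sum_{k\le k_T}\Lambda_{k+r_T}\le\log2\sum_{k<k_T}L(2^k)+O(r_Tk_T+k_T^{3/2})\le\int_1^TL(t)\frac{dt}t+o(k_T^2).$$

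Combining the four steps,
$$\operatorname{Reg}_T(\nu)\le(\Gamma(\nu)+2\varepsilon)\int_1^TL(t)\frac{dt}t+o(\log^2T).$$
The integral is at most $\beta\log^2T$, and $\varepsilon$ was arbitrary. This proves part 2. ∎

## B Proof of Theorem 3.4

Suppose that the claim fails. Along some sequence of horizons, $\mathbb E_\nu N_a(T)/(\kappa\log^2T)$ then converges to a limit $\eta_a^0$ for every $a\ne a_*$, with $\sum_a\eta_a^0\Delta_a<\Gamma(\nu)$. All limits below are taken along this sequence.

Choose $\eta_a>\eta_a^0$ with $\sum_a\eta_a\Delta_a<\Gamma(\nu)$. Then $\eta$ is infeasible in (2), so $\mathcal I_b(\eta)<1$ for some $b$. Take the path from Lemma 6.1 and put $2\gamma=-\int_0^1D_b(\omega^u)\,du>0$.

For real $t\in[1,T]$, let $\mathbb P^t$ be the law of the interaction when the outcomes $z_s\sim\omega^{s/t}$, $s\le t$, are independent. Write $R_t$ for $R_{\lfloor t\rfloor}$. Let $N_t$ count the rounds $s\le t$ with $A_s\ne a_*$, and put $q_t=\mathbb P^t(N_t\le\sqrt t)$.

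**The guarantee makes $q_t$ small.** By Hoeffding's inequality, for large $t$ we have $\sum_{s\le t}D_b(z_s)\le-\gamma t$ except with probability $e^{-ct}$. Also $R_t\ge-\sum_{s\le t}D_b(z_s)-N_t$. Therefore
$$\mathbb P^t\big(N_t\le\sqrt t,\ R_t\ge\gamma t-\sqrt t\big)\ge q_t-e^{-ct}.\tag{14}$$
Fix $x\in(0,1)$ with $x\ne\alpha$, and let $t=T^x$. We claim that
$$\liminf\frac{\log(1/q_t)}{\log T}\ge\psi(x).\tag{15}$$

Under (E), let $\tau$ be the first round $s\le t$ with $N_s>\sqrt t$, or $\lfloor t\rfloor$ if there is none. We always have $R_\tau\ge R_{\tau,a_*}\ge-\sqrt t-1$. By (14),
$$\mathbb E^tR_\tau\ge\gamma t\,(q_t-e^{-ct})-\sqrt t-1.$$
Apply the first inequality of Lemma D.1. For an anytime learner, $n=\lfloor t\rfloor$ gives $q_t\le t^{\alpha-1+o(1)}$. For a known horizon, $n=T$ gives $q_t\le T^{\alpha-x+o(1)}$. Together with $q_t\le1$, both prove (15).

Under (P), apply the third inequality of Lemma D.1 with $\tau=\lfloor t\rfloor$ and $n=\lfloor T^y\rfloor$, where $x<y<x/\alpha$. The resulting adversary is oblivious. Since $y/2\le\alpha y<x$, for small $\varepsilon$ and large $T$ we have
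$$\gamma t-\sqrt t>n^{\alpha+\varepsilon}+2\sqrt n.$$
So (14) gives $q_t\le T^{-\rho y+o(1)}$. For an anytime learner, let $y\uparrow x/\alpha$. For a known horizon and $x>\alpha$, take $y=1$. For a known horizon and $x<\alpha$, the claim is trivial. This proves (15).

**Change of measure.** We use the chain rule and data processing, as in Garivier et al. (2019). The signal law of $a_*$ is the same under $\mathbb P_\nu$ and $\mathbb P^t$. Hence the divergence between the two laws of the actions and signals up to time $t$ is
$$H(t)=\sum_{s\le t}\sum_{a\ne a_*}\mathbb P_\nu(A_s=a)\,\mathrm{KL}(\nu_a,\omega_a^{s/t}).$$
Data processing gives
$$H(t)\ge\mathbb P_\nu(N_t\le\sqrt t)\log(1/q_t)-\log2.$$
For $t=T^x$, Markov's inequality shows that $\mathbb P_\nu(N_t>\sqrt t)=O(T^{-x/2}\log^2T)\to0$. By (15) and Fatou's lemma,
$$\liminf\frac1{\log^2T}\int_1^TH(t)\frac{dt}t=\liminf\int_0^1\frac{H(T^x)}{\log T}\,dx\ge\int_0^1\psi(x)\,dx=\kappa.$$

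On the other hand, substituting $u=s/t$ in each term gives
$$\int_1^TH(t)\frac{dt}t\le\sum_{a\ne a_*}\mathbb E_\nu N_a(T)\int_0^1\mathrm{KL}(\nu_a,\omega_a^u)\frac{du}u.$$
Divided by $\log^2T$, the right side has limit at most $\kappa\int_0^1\mathrm{KL}_\eta(\omega^u)\,du/u$. This is less than $\kappa$, a contradiction. ∎

## C Proofs of Lemmas 4.1, 4.2 and 6.1

**Proof of Lemma 4.1.** Let $Y_s$ be the exponential of the $s$-th summand of $S_{t,b}$. We omit the indices $b$ and $j$ from $f$, $g$ and $v$.

Condition first on the past and on $z_s,X_s,U_s,A_s$. If $\xi_{s,a}=1$, then $A_s=a\ne a_\circ$, and the mean of $Y_s$ is
$$(1-\lambda r)\,P_ae^{f_a}(z_s)\le\big(1+\lambda P_{a_\circ}g(z_s)\big)P_ae^{f_a}(z_s).$$
If none of the test's requests fires, the mean of $Y_s$ is at most $1+\lambda P_{a_\circ}g(z_s)$, whichever action is played.

The pair $(X_s,U_s)$ is independent of the past and of $z_s$. Averaging gives
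$$\begin{aligned}\mathbb E[Y_s\mid\text{past},z_s]&\le\Big(1+\sum_ap_{s,a}\big(P_ae^{f_a}(z_s)-1\big)\Big)\big(1+\lambda P_{a_\circ}g(z_s)\big)\\&\le\exp\big(\lambda(\ell_b-\ell_{a_\circ})(z_s)\big).\end{aligned}$$
The second step uses $1+x\le e^x$, the identity $p_{s,a}=\lambda\eta_a/v$, and (5).

Let $\Sigma$ be the sum of $(\ell_b-\ell_{a_\circ})(z_s)$ over the window. Iterating the last display gives $\mathbb E\exp(S_{t,b}-\lambda\Sigma)\le1$. By Markov's inequality, $-\Sigma\le(\Lambda-S_{t,b})/\lambda$ with probability at least $1-e^{-\Lambda}$. The lemma follows because $R_{t,b}\le t/m+N_t^\circ-\Sigma$. ∎

**Proof of Lemma 4.2.** Fix a countable dense subset of $C(\mathcal S)$. Enumerate all plans whose numbers are rational and whose functions lie in this subset.

We first prove a duality statement. Fix $b$, $\eta$ and $v>0$. For a law $\omega$ on $\mathcal Z$ and continuous functions $(f_a)_{a\ne a_*}$ and $g$, define
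$$\mathcal L(\omega;f,g)=vD_b(\omega)+\sum_{a\ne a_*}\eta_a\big[\nu_a(f_a)-\omega_a(e^{f_a}-1)\big]+v\big[\nu_{a_*}(g)-\omega_{a_*}(g)\big].$$
The Donsker–Varadhan formula (Dupuis and Ellis, 1997) is equivalent, after optimizing over an additive constant, to
$$\mathrm{KL}(P,Q)=\sup_{f\in C(\mathcal S)}\{P(f)-Q(e^f-1)\}.$$
Hence $\sup_{f,g}\mathcal L$ equals $vD_b(\omega)+\mathrm{KL}_\eta(\omega)$ on $\mathcal M(\nu)$, and $+\infty$ elsewhere.

The function $\mathcal L$ is affine and continuous in $\omega$, which ranges over a weakly compact convex set. It is concave and continuous in $(f,g)$. Sion's (1958) minimax theorem therefore gives
$$\sup_{f,g}\min_\omega\mathcal L(\omega;f,g)=\varphi_{b,\eta}(v).$$

Choose $(f,g)$ within $\delta$ of this supremum. Adding a constant to $g$ does not change $\mathcal L$, so we may assume that
$$\min_z\Big\{vD_b(z)-\sum_a\eta_a\big(P_ae^{f_a}(z)-1\big)-vP_{a_*}g(z)\Big\}=0.$$
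Then $(f,g)$ satisfies (5) at $v$, and
$$\sum_a\eta_a\nu_a(f_a)+v\nu_{a_*}(g)=\min_\omega\mathcal L(\omega;f,g)\ge\varphi_{b,\eta}(v)-\delta.\tag{16}$$

We now build the plan. By Lemma D.2(3), slightly enlarging a near-optimal point of (2) gives a rational $\eta$ with cost at most $\Gamma(\nu)+\varepsilon$ and $\mathcal I_b(\eta)>1$ for all $b$. The function $\varphi_{b,\eta}(v)/v$ is bounded and nonincreasing. So there are rational $\theta_b$ with $\int_0^{\theta_b}\varphi_{b,\eta}(v)\,dv/v>1$.

By convergence of Riemann sums, for a large $m$ and all $b$,
$$\sum_{j=2}^m\frac{\varphi_{b,\eta}(\theta_bj/m)}j-\frac{\theta_b}m>1.$$
Apply (16) at every $v_{b,j}$ with a small $\delta$. This gives a plan whose powers all exceed $1$.

Finally, lower every $g_{b,j}$ by a small constant, so that (5) holds with uniform slack. Replace all functions by sufficiently close members of the dense subset. The result is in the enumeration, has the same cost, and still has all powers above $1$. ∎

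**Proof of Lemma 6.1.** Write $\varphi=\varphi_{b,\eta}$. Since $\mathcal I_b(\eta)<\infty$, Lemma D.2(2) and concavity give a $\theta_0>0$ such that $\varphi>0$ on $(0,\theta_0)$ and $\varphi<0$ on $(\theta_0,\infty)$.

For each $v\ge0$, let $\omega(v)$ attain the minimum defining $\varphi(v)$, with $\omega(0)=\nu$. Comparing the optimality of $\omega(v)$ and $\omega(v')$ shows that $D_b(\omega(v))$ is nonincreasing and that $\mathrm{KL}_\eta(\omega(v))$ is nondecreasing. Moreover, $D_b(\omega(v))$ is a supergradient at $v$ of the concave Lipschitz function $\varphi$. Hence
$$\int_0^\theta D_b(\omega(v))\,dv=\varphi(\theta),\qquad\int_0^\theta\mathrm{KL}_\eta(\omega(v))\frac{dv}v=\int_0^\theta\varphi(v)\frac{dv}v-\varphi(\theta).$$
As $\theta\downarrow\theta_0$, the second expression tends to $\mathcal I_b(\eta)$. Fix $\theta>\theta_0$ for which it is less than $1$.

For an integer $m$, set $\omega^u=\omega\big(\theta(\lceil mu\rceil-1)/m\big)$. By monotonicity, $\mathrm{KL}_\eta(\omega^u)\le\mathrm{KL}_\eta(\omega(\theta u))$, which gives the second claim. Monotonicity and $|D_b|\le1$ also give
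$$\int_0^1D_b(\omega^u)\,du\le\frac{\varphi(\theta)}\theta+\frac2m.$$
This is negative for large $m$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** *Run an algorithm against an adaptive adversary, and let $\tau\le n$ be a stopping time for the adversary's filtration. There is an adaptive adversary, agreeing with the first up to time $\tau$, against which the regret $R_n'$ satisfies*
$$\mathbb E R_\tau\le\mathbb E R_n',\qquad\mathbb E R_\tau^+\le\mathbb E(R_n')^+,\qquad\mathbb P(R_\tau>x+2\sqrt n)\le2\,\mathbb P(R_n'>x)\quad\text{for all }x.$$
*If the first adversary is oblivious and $\tau$ is deterministic, the second is oblivious.*

*Proof.* After time $\tau$, draw outcomes i.i.d. from the empirical law of $z_1,\dots,z_\tau$. If $\tau=0$, use any fixed law. Let $b$ be an optimal action for this law, so that $R_\tau=R_{\tau,b}$.

From time $\tau$ on, the regret against $b$ is a submartingale with increments in $[-1,1]$. This gives the first inequality, and Jensen's inequality gives the second. The martingale part has conditional variance at most $n$. By Chebyshev's inequality, $R_n'\ge R_\tau-2\sqrt n$ with conditional probability at least $3/4$, which gives the third. ∎

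**Lemma D.2.** *Let $b\ne a_*$, let $\eta$ be strictly positive, and write $\varphi=\varphi_{b,\eta}$.*

1. *The function $\varphi$ is concave and $1$-Lipschitz with $\varphi(0)=0$, and $\varphi(v)/v$ is nonincreasing.*
2. *We have $\varphi(v)>0$ for small $v>0$. If $\varphi\ge0$ everywhere, then $\mathcal I_b(\eta)=\infty$.*
3. *The function $\mathcal I_b$ is nondecreasing in $\eta$, and $\mathcal I_b(x\eta)=x\,\mathcal I_b(\eta)$ for $x>0$.*
4. *The constant $\Gamma(\nu)$ is finite. It is positive if and only if $D_{b'}(\omega)<0$ for some $b'$ and some $\omega\in\mathcal M(\nu)$.*

*Proof.* Part 1 holds because $\varphi$ is a minimum of affine functions with slopes in $[-1,1]$ and nonnegative intercepts, one of which is zero.

For part 2, (1) and Pinsker's inequality give $D_b(\omega)\ge\Delta_b-C\sqrt{\mathrm{KL}_\eta(\omega)}$ on $\mathcal M(\nu)$, where $C$ depends on $\eta$. Hence $\varphi(v)\ge v\Delta_b-C^2v^2/4$. A nonnegative concave function on $[0,\infty)$ is nondecreasing, so in that case the integral defining $\mathcal I_b(\eta)$ diverges.

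Part 3 follows from the definition and the identity $\varphi_{b,x\eta}(v)=x\,\varphi_{b,\eta}(v/x)$.

Parts 2 and 3 show that (2) is feasible, so $\Gamma(\nu)<\infty$. If every $D_{b'}$ is nonnegative on $\mathcal M(\nu)$, then every $\eta$ is feasible by part 2, and $\Gamma(\nu)=0$.

Otherwise, take $\omega\in\mathcal M(\nu)$ with $D_{b'}(\omega)<0$. Mixing in a small multiple of $\nu$ keeps this inequality and makes all divergences finite. Then $\varphi_{b',\eta}(v)\le0$ for $v\ge\mathrm{KL}_\eta(\omega)/|D_{b'}(\omega)|$. So $\mathcal I_{b'}(\eta)\le C\sum_a\eta_a$ with $C$ independent of $\eta$, and $\Gamma(\nu)>0$. ∎

**Lemma D.3** (Freedman, 1975). *Let $Z_1,\dots,Z_n$ be martingale differences with $|Z_s|\le M$, whose conditional variances sum to at most $V$. For every $x>0$,*
$$\mathbb P\Big(\sum_sZ_s\ge x\Big)\le\exp\Big(-\frac{x^2}{2(V+Mx/3)}\Big).$$

## E Verification of the Parameter Constraints

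We choose $r_0$ so that the following three requirements hold for all $r\ge r_0$.

1. *The survey fits and precedes the tests.* For large $r$, we have $3^r\le2^{2^r-r-1}$ and $2^r-r-1\ge2^{r-1}$. So the survey of stage $r$ lies within one epoch of stage $r-1$. Every window of stage $r$ starts after time $2^{2^r}/r\ge2^{2^r-r}$, when the plan has already been chosen.

2. *The requests are valid and Lemma 4.1 applies.* For a test of epoch $k$, both $p_{s,a}$ and $\lambda r$ are at most $\Lambda_kr^22^{-k}\le Ck^32^{-k}$. A Phase II request is at most $k^22^{-k/2}$. All of these are below $1/K\le1/2$ for large $k$.

3. *The last inequality in (12) holds for all $k\ge2^{r_0-1}$.* Multiply it by $e^{L(2^k)}\le2^{\beta k}$ and use $r\le\log_2k$. It is enough that
$$Kk\,e^{-\sqrt k}+2^{\beta k}\Big(2K2^ke^{-ck^2/\log_2^2k}+e^{Ck^3-2^{k/2}}\Big)\le(k+1)^{-2},$$
which is true for large $k$.

Each threshold depends only on the game and $\beta$.
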